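# A Short Proof of the Multi-Temperature Annealing Theorem, in Corrected Form

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the Gibbs sampler on a finite Markov random field in which every clique is cooled at its own rate. Kato, Berthod and Zerubia state that, under three conditions on the temperatures, the law of this sampler tends to the uniform distribution on the global minima of the energy. Their statement can fail in two situations: when their bound on the spread of the temperatures is attained, and when the temperatures break a tie between minima. We keep their three conditions, with the same cooling constant, and prove the following. If the bound on the spread holds with a margin, the law concentrates on the global minima. If, in addition, the tempered energy is eventually constant on these minima (for instance, if the minimum is unique), the limit is uniform. Examples show that neither addition can be dropped. The proof consists of an elementary energy estimate and two telescoping sums.

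**Key Words:** Markov random fields, Gibbs sampler, simulated annealing, multi-temperature annealing, inhomogeneous Markov chains.

## 1 Introduction

Markov Random Fields (MRF) turn many labeling problems into the minimization of a sum of clique potentials, and simulated annealing is a standard way to carry out this minimization. For hierarchical models, Kato, Berthod and Zerubia [8] propose to give each clique its own temperature. The convergence theorem for this scheme, Multi-Temperature Annealing (MTA), is Theorem 5.5 of their report. We always refer to its amended version, in the erratum at the end of the report.

Several proofs are known for a single temperature. Geman and Geman [4] bound from below the probability of every transition over a full sweep and derive a contraction. Mitra *et al.* [9] and Winkler [11] organize this type of argument around the ergodic coefficient of Dobrushin [2], which gives the shortest treatment we know. Hajek [5] and Holley and Stroock [7] reach sharp cooling constants for Metropolis-type dynamics by finer methods, spectral ones in the second case. For several temperatures, we know only the proof of [8], which adapts that of [4].

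Our approach rests on the fact that a Gibbs update is an orthogonal projection (see Diaconis *et al.* [1]). Summing the Pythagorean identity along a product of projections is an old device, found in Halperin [6]. Gaitonde and Mossel [3] apply it to the systematic scan with a fixed target distribution. We apply it with a moving target. This replaces the sweep estimate, the ergodic coefficient and the infinite product of the usual proof by one sum and the pigeonhole principle.

To identify the limit, we modify the telescoping estimate of [2, 4]. We follow only the mass by which the law exceeds a multiple of the Gibbs distribution. Rescaled invariant measures are also used, in another way, by Moumeni [10]. The proof below relies on none of the results of these works.

After fixing the model in Section 2, we state the theorem in Section 3. It differs from the statement of [8], **which is false as printed**. Section 4 gives two counterexamples and shows that the added hypotheses are needed. The complete proof is in Appendix A.

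## 2 Markov Random Fields

### 2.1 The Energy Function

Let $\mathcal S=\{s_1,\dots,s_N\}$ be a set of sites, $\Lambda$ a finite set of labels and $\Omega=\Lambda^N$ the configuration space. The cliques form a family $\mathcal C$ of nonempty subsets of $\mathcal S$. The energy is

$$U(\omega)=\sum_{C\in\mathcal C}V_C(\omega),$$

where $V_C$ depends only on the labels in $C$. We write $U^{inf}$ and $U^{sup}$ for the extreme values of $U$, and $\Delta=U^{sup}-U^{inf}$. We assume $\Delta>0$; Remark 4 treats constant energies. The set of global minima is $\Omega_{opt}$, and $\pi_0$ is the uniform distribution on it.

### 2.2 Decomposition over the Cliques

Among the differences $V_C(\omega)-V_C(\omega')$, $C\in\mathcal C$, let $\Sigma^+(\omega,\omega')$ be the sum of the positive ones and $\Sigma^-(\omega,\omega')$ the sum of the negative ones. Two constants are defined in [8]:

$$\Sigma^+_\Delta=\min_{U(\omega)=U^{sup},\ \omega'\in\Omega_{opt}}\Sigma^+(\omega,\omega'),
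\qquad
R=\min_{\substack{\omega\notin\Omega_{opt},\ \omega'\in\Omega_{opt}\\ \Sigma^-(\omega,\omega')\neq0}}\frac{U(\omega)-U^{inf}}{|\Sigma^-(\omega,\omega')|}.$$

We set $R=\infty$ if the second minimum is over an empty set. Note that $\Sigma_\Delta^+\ge\Delta$ and $R>0$.

## 3 Multi-Temperature Annealing

### 3.1 Relaxation Scheme

At time $k\ge1$, the clique $C$ has a temperature $T(k,C)>0$. The tempered energy and its Gibbs distribution are

$$H_k(\omega)=\sum_{C\in\mathcal C}\frac{V_C(\omega)}{T(k,C)},\qquad \pi_k(\omega)=\frac{e^{-H_k(\omega)}}{\sum_\eta e^{-H_k(\eta)}}.$$

Let $T_k^{inf}$ and $T_k^{sup}$ be the lowest and highest temperatures at time $k$. Their relative spread is

$$\rho_k=\frac{T_k^{sup}-T_k^{inf}}{T_k^{inf}}.$$

The sites are visited in a fixed order $n_1,n_2,\dots$. The configuration $X(k)$ is obtained from $X(k-1)$ by redrawing the label at $n_k$ from its conditional distribution under $\pi_k$, given the other labels. We denote the transition matrix of this step by $P_k$, and the law of $X(k)$ by $\mu_k$. The initial configuration is arbitrary.

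### 3.2 Convergence Study

**Definition 3.1 (Bounded variation)** *A sequence $x_k$ of numbers or vectors has bounded variation if $\sum_k\|x_{k+1}-x_k\|<\infty$, where $\|\cdot\|$ is the $\ell^1$ norm. Such a sequence converges.*

**Theorem 3.1 (Multi-Temperature Annealing)** *Suppose that, for some integer $\kappa$, any $\kappa$ consecutive steps visit all the sites, and that:*

1. *for every $C$, the sequence $T(k,C)$ is nonincreasing and tends to $0$;*
2. *$T_k^{inf}\ge N\Sigma_\Delta^+/\log k$ for all large $k$;*
3. *$\rho_k\le R$ for all $k$.*

*Say that condition 3 holds strictly if $R=\infty$ or $\limsup_k\rho_k<R$. Then, from any initial configuration:*

**(a)** *If condition 3 holds strictly, then $P(X(k)\in\Omega_{opt})\to1$.*

**(b)** *If condition 3 holds strictly and $H_k$ is constant on $\Omega_{opt}$ for all large $k$, then*

$$\lim_{k\to\infty}P(X(k)=\omega)=\pi_0(\omega)\qquad\text{for every }\omega\in\Omega.\tag{1}$$

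**(c)** *Whether or not condition 3 holds strictly, if $\pi_k$ has bounded variation, then $\mu_k\to\lim_k\pi_k$.*

Conditions 1–3 are those of [8], the third being written as it is used in the last display of the erratum. The claim made there is that they alone imply (1).

**Remarks:**

1. The function $H_k$ is constant on $\Omega_{opt}$ if the minimum is unique, if all minima have the same clique potentials, or if all cliques share one temperature.

2. The argument of [8] passes through two assertions, its Equations (96) and (97): that $\pi_k\to\pi_0$, and that $\pi_k$ has bounded variation. By part (c), conclusion (1) holds whenever these assertions do. Thus every case within reach of that argument is covered.

3. For $N\ge2$, we use condition 2 only through its consequence $T_k^{inf}\ge2\Delta/\log k$, in which the number of sites does not appear. In particular, part (b) with this weaker condition contains the annealing theorem of [4].

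4. If $U$ is constant, part (a) is trivial. Part (b), and part (c) with limit $\pi_0$, remain true. Indeed, $\pi_k$ is then bounded below and has bounded variation, so the estimates (3) below hold with $\gamma=0$. Lemmas A.2 and A.3 then apply with $c_k=1$.

## 4 The Need for the Added Hypotheses

### 4.1 Two Counterexamples

Take two sites, visited alternately, and $\Lambda=\{0,1\}$. Only the cliques $C_1=\{s_1\}$ and $C_2=\{s_1,s_2\}$ carry a potential. Put

$$T_k=\frac4{\log(k+1)},\qquad T(k,C_1)=2T_k,\qquad T(k,C_2)=T_k,$$

so that $\rho_k=1$. In both examples $\Sigma_\Delta^+=1$, and conditions 1–3 are satisfied.

**Example 1 (A broken tie).** Let $V_{C_1}=\omega_1$ and $V_{C_2}=\omega_1\omega_2-\omega_1$. Then $U=\omega_1\omega_2$ has three minima, and $R=\infty$. We have $H_k(0,0)=0$ and $H_k(1,0)=-1/(2T_k)$. Just after a visit to $s_1$, therefore,

$$\mu_k(0,0)\le e^{-1/(2T_k)}\longrightarrow0 .$$

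Since $\pi_0(0,0)=1/3$, conclusion (1) fails.

**Example 2 (Equality in condition 3).** Let $V_{C_1}=2\omega_1$ and $V_{C_2}=\max(\omega_1,\omega_2)-2\omega_1$. Then $U=\max(\omega_1,\omega_2)$ has the unique minimum $(0,0)$, and $R=1$. We have $H_k(1,0)=H_k(0,0)$. Hence $\mu_k(0,0)\le1/2$ after each visit to $s_1$, and the law does not concentrate on the minimum.

The second model also shows that the proof of [8] does not carry over to the corrected statement. Take $T(k,C_1)=T_k$ and $T(k,C_2)=3T_k/2$, so that condition 3 holds strictly. Given $\omega_2=0$, the probability of drawing $\omega_1=1$ is less than $e^{-4/(3T_k)}$. For large $k$, this violates the lower bound $|\Lambda|^{-1}\exp(-\Sigma_\Delta^+/T_k^{inf})$ on which the sweep estimate of the erratum rests.

### 4.2 The General Case

The same two obstructions occur in every model that leaves room for them.

**Proposition 4.1** *Fix a model with $\Delta>0$ and a visiting order as in Theorem 3.1.*

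1. *If $R<\infty$, then (1) fails for some schedule satisfying conditions 1–3.*
2. *If two global minima differ in some clique potential, then (1) fails for some schedule satisfying conditions 1–3, the third strictly.*

**Proof:** Let $T_k=2N\Sigma_\Delta^+/\log(k+1)$ and $T(k,C)=t_CT_k$, with constants $t_C\ge1$. Conditions 1 and 2 hold, and $H_k=U'/T_k$ with $U'=\sum_C V_C/t_C$.

Write $\pi_k=u_k/\|u_k\|$, where $u_k=e^{-(U'-\min U')/T_k}$. The sequences $u_k(\omega)$ and $1/\|u_k\|$ are monotone and bounded, so $\pi_k$ has bounded variation. If condition 3 holds, Theorem 3.1(c) shows that $\mu_k$ tends to the uniform distribution on the minima of $U'$.

For the first claim, let $(\omega,\omega')$ attain $R$. Take $t_C=1$ if $V_C(\omega)<V_C(\omega')$, and $t_C=1+R$ otherwise. Then $U'(\omega)=U'(\omega')$, although only $\omega'$ belongs to $\Omega_{opt}$.

For the second, take $t_C=1+\varepsilon$, with $0<\varepsilon<R$, on one clique where the two minima differ, and $t_C=1$ elsewhere. Then $U'$ takes different values at these minima. **Q.E.D.**

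## 5 Conclusion

We have given a short proof of the MTA theorem with its original cooling constant and two added hypotheses. A margin in the bound on the spread gives concentration on the global minima. Equal tempered energies at the minima then give the uniform limit.

For a given model with nonconstant energy, the statement of [8] is true for all its admissible schedules exactly when $R=\infty$ and all minima have the same clique potentials. This follows from Theorem 3.1(b) and Proposition 4.1. We do not determine the limit for each individual schedule outside parts (b) and (c).

# Appendix

## A Proof of the Multi-Temperature Annealing Theorem

### A.1 Notation

For a row vector $v$ and a function $f$ on $\Omega$, we write

$$v[f]=\sum_\omega v(\omega)f(\omega),\qquad v^+=\max(v,0),\qquad \operatorname{osc}f=\max f-\min f .$$

Maxima, minima and inequalities between vectors are taken coordinatewise. We use the convention $1/\infty=0$.

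The function $P_kf$ is the conditional expectation of $f$ under $\pi_k$, given the labels outside $n_k$. Consequently $P_kf$ does not depend on the label at $n_k$, we have $\pi_kP_k=\pi_k$, and

$$\pi_k\big[(f-P_kf)^2\big]=\pi_k[f^2]-\pi_k\big[(P_kf)^2\big].\tag{2}$$

### A.2 Proof of the Theorem

The visiting assumption and conditions 1–3 are in force throughout. The first lemma concerns only the Gibbs distributions. The second shows that the chain forgets its past, and the third bounds its limit.

**Lemma A.1**

1. *If $N\ge2$, there are $a>0$ and $0\le\gamma<1$ such that*

$$\min_\omega\pi_k(\omega)\ge ak^{-\gamma}\quad(k\ge1),\qquad \sum_{1\le k<t}\|\pi_{k+1}-\pi_k\|=O(\log t).\tag{3}$$

2. *If condition 3 holds strictly, $\omega\notin\Omega_{opt}$ and $\omega'\in\Omega_{opt}$, then $r_k=\pi_k(\omega)/\pi_k(\omega')$ tends to $0$ and has bounded variation.*

**Proof of Lemma A.1:** Let $\omega\notin\Omega_{opt}$ and $\omega'\in\Omega_{opt}$. Put $D=U(\omega)-U^{inf}$ and $\sigma=|\Sigma^-(\omega,\omega')|$, so that $0<D\le\Delta$ and $\sigma\le D/R$. Write $H_k(\omega)-H_k(\omega')=A_k-B_k$, where

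$$A_k=\sum_C\frac{(V_C(\omega)-V_C(\omega'))^+}{T(k,C)},\qquad B_k=\sum_C\frac{(V_C(\omega')-V_C(\omega))^+}{T(k,C)}.$$

Both sequences are nondecreasing, and their numerators add up to $D+\sigma$ and $\sigma$ respectively. Condition 3 therefore gives

$$\frac{B_k}{A_k}\le\frac{\sigma(1+\rho_k)}{D+\sigma}\le\frac{1+\rho_k}{1+R}\le1,\tag{4}$$

$$A_k-B_k\le\frac{D+\sigma}{T_k^{inf}}-\frac{\sigma}{T_k^{sup}}=\frac1{T_k^{inf}}\Big(D+\frac{\sigma\rho_k}{1+\rho_k}\Big)\le\frac{\Delta}{T_k^{inf}}\Big(1+\frac1{1+R}\Big).\tag{5}$$

*Part 1.* By (4), $H_k$ attains its minimum on $\Omega_{opt}$ and its maximum outside $\Omega_{opt}$. So the right side of (5) bounds $\operatorname{osc}H_k$. For large $k$, condition 2 gives $T_k^{inf}\ge2\Delta/\log k$, whence

$$\operatorname{osc}H_k\le\gamma\log k,\qquad \gamma=\frac12\Big(1+\frac1{1+R}\Big)<1 .$$

Thus $\pi_k\ge k^{-\gamma}/|\Omega|$ for large $k$, which proves the first estimate. Next,

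$$|H_{k+1}-H_k|\le\delta_k:=\sum_C\max|V_C|\,\Big(\frac1{T(k+1,C)}-\frac1{T(k,C)}\Big).$$

Hence $\pi_{k+1}\ge e^{-2\delta_k}\pi_k$, and $\|\pi_{k+1}-\pi_k\|=2\|(\pi_k-\pi_{k+1})^+\|\le4\delta_k$. The sum of the $\delta_k$ over $k<t$ is $O(1/T_t^{inf})=O(\log t)$.

*Part 2.* By (4), there is $\varepsilon>0$ such that $B_k\le(1-\varepsilon)A_k$ for large $k$. Then

$$r_k=e^{B_k-A_k}\le e^{-\varepsilon A_k}\le e^{-\varepsilon B_k},$$

and $r_k\to0$ because $A_k\ge D/T_k^{sup}\to\infty$. Since $A_{k+1}\ge A_k$, we also have $r_k\ge r_{k+1}e^{-(B_{k+1}-B_k)}$. Therefore, for large $k$,

$$r_{k+1}-r_k\le r_{k+1}(B_{k+1}-B_k)\le\int_{B_k}^{B_{k+1}}e^{-\varepsilon x}\,dx .$$

The increases of $r_k$ are thus summable. As $r_k\ge0$, so are its decreases. **Q.E.D.**

**Lemma A.2** *For fixed $m\ge1$ and $\omega\in\Omega$, the oscillation of the function $\eta\mapsto P(X(t)=\omega\mid X(m)=\eta)$ tends to $0$ as $t\to\infty$.*

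**Proof of Lemma A.2:** If $N=1$, then $X(t)$ is drawn from $\pi_t$ regardless of the past. Let $N\ge2$. For $m\le k\le t$, put

$$f_k(\eta)=P(X(t)=\omega\mid X(k)=\eta).$$

Then $0\le f_k\le1$ and $f_{k-1}=P_kf_k$. Summing (2) and using (3), we get

$$\sum_{k=m+1}^t\pi_k\big[(f_k-f_{k-1})^2\big]=\pi_t[f_t^2]-\pi_m[f_m^2]+\sum_{k=m}^{t-1}(\pi_k-\pi_{k+1})[f_k^2]=O(\log t).$$

Let $d_k=\max|f_k-f_{k-1}|$. The lower bound in (3) yields

$$\sum_{k=m+1}^td_k^2=O(t^\gamma\log t)=o(t).$$

The range of this sum contains $\lfloor(t-m)/\kappa\rfloor$ disjoint blocks of $\kappa$ consecutive times. So for each large $t$ we can choose a block $\{j+1,\dots,j+\kappa\}$ in such a way that

$$\varepsilon_t:=d_{j+1}+\dots+d_{j+\kappa}\longrightarrow0 .$$

Each site is visited at some time $k$ of this block. The function $f_{k-1}$ does not depend on the label at that site, and $|f_{k-1}-f_j|\le\varepsilon_t$. Changing one label therefore changes $f_j$ by at most $2\varepsilon_t$, so $\operatorname{osc}f_j\le2N\varepsilon_t$. Finally, the values of $f_m$ are averages of those of $f_j$, so $\operatorname{osc}f_m\le2N\varepsilon_t$. **Q.E.D.**

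**Lemma A.3** *Let $c_k\ge1$ be numbers such that the vectors $q_k=\min(c_k\pi_k,1)$ have bounded variation, and let $q$ be their limit. Then $\limsup_k\mu_k(\omega)\le q(\omega)$ for every $\omega$.*

**Proof of Lemma A.3:** Fix $m\ge1$. Put $\nu_m=\pi_m$, and $\nu_k=\nu_{k-1}P_k$ for $k>m$. Consider the excess

$$E_k=\|(\nu_k-q_k)^+\|,$$

which vanishes for $k=m$.

For any probability vector $\nu$ we have $(\nu-q_k)^+=(\nu-c_k\pi_k)^+$, because $\nu\le1$. For any vector $v$ we have $\|(vP_k)^+\|\le\|v^+P_k\|=\|v^+\|$. Since $\pi_kP_k=\pi_k$, it follows that

$$E_k=\big\|\big((\nu_{k-1}-c_k\pi_k)P_k\big)^+\big\|\le\|(\nu_{k-1}-q_k)^+\|\le E_{k-1}+\|q_k-q_{k-1}\|.$$

Summing over $k$ gives

$$\nu_t(\omega)\le q_t(\omega)+\sum_{k>m}\|q_k-q_{k-1}\| .$$

Both $\mu_t(\omega)$ and $\nu_t(\omega)$ are averages of the function in Lemma A.2, so their difference tends to $0$. Let $t\to\infty$, and then $m\to\infty$. **Q.E.D.**

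**Proof of Theorem 3.1:** Each part is Lemma A.3 for one choice of $c_k$.

**(a)** Take $c_k=1/\min_{\omega'\in\Omega_{opt}}\pi_k(\omega')$. On $\Omega_{opt}$ we have $q_k=1$. Outside $\Omega_{opt}$, for large $k$,

$$q_k(\omega)=\max_{\omega'\in\Omega_{opt}}\frac{\pi_k(\omega)}{\pi_k(\omega')} .$$

By Lemma A.1, this is a maximum of finitely many sequences of bounded variation tending to $0$, so it has the same two properties. Hence $\mu_k(\omega)\to0$ for every $\omega\notin\Omega_{opt}$.

**(b)** Take $c_k=1/\pi_k(\Omega_{opt})$. For large $k$, the vector $q_k$ is that of part (a) divided by $|\Omega_{opt}|$. It has bounded variation and tends to $\pi_0$. Thus $\limsup_k\mu_k\le\pi_0$. Since $\mu_k$ and $\pi_0$ are probability vectors on a finite set, $\mu_k\to\pi_0$.

**(c)** Take $c_k=1$. Then $\limsup_k\mu_k\le\lim_k\pi_k$, and we conclude as in (b). **Q.E.D.**
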